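# Weight Normalization Amplifies the Principal Component: Feature Learning in Wide ReLU Networks Trained with Warm-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization layers are credited with faster training and better generalization. Kernel-regime analyses of weight-normalized networks capture little of this, because the features never move. We analyze wide weight-normalized two-layer ReLU networks whose step size is raised gradually to $K$ times the stability threshold. On sign-symmetric data with a spectral gap, training remains under control and performs unsupervised feature learning: the overlap of every neuron with the top principal component of the inputs is multiplied by $\sqrt K$. The factor $K$ can be almost as large as the dimension $d$. Consequently, for Gaussian inputs with a covariance spike of constant size, gradient descent learns every even function of the spike direction from $d^{1+\kappa}$ samples in fewer than $d^{\kappa}$ steps, for any fixed $\kappa\in(0,1)$. This holds regardless of the information exponent. From the same initial function, un-normalized gradient descent with stable step sizes needs super-polynomially many steps for every non-polynomial target.

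## 1 Introduction

Normalized networks tolerate large step sizes, and experiments attribute much of their advantage to this tolerance (Bjorck et al., 2018). When introducing Weight Normalization (WN), Salimans and Kingma (2016) also reported that trained weight vectors often lie near a dominant eigenvector of the gradient covariance. We show that large steps turn the weights toward such a direction, and that this changes what a network can learn.

We study the networks

$$
f(x)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\sigma(w_k^\top x),\qquad \sigma(t)=\max\{t,0\},\tag{1.1}
$$

with fixed signs $c_k$, under the WN parametrization

$$
w_k=g_k\,v_k/|v_k|.\tag{1.2}
$$

Dukler, Gu and Montúfar (2020) proved global convergence for this model. They split its tangent kernel as $\mathbf\Lambda=\mathbf V/\alpha^2+\mathbf G$, where $\mathbf V$ comes from the directions, $\mathbf G$ comes from the lengths, and $\alpha$ is the initial scale of the $v_k$. They hypothesized that this splitting accounts for the usefulness of normalization. Their theorems assume step sizes below the stability threshold. There the kernel stays essentially fixed, and the comparison with un-normalized training is between upper bounds.

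We follow their $\mathbf V$-dominated regime far beyond that threshold. Our contributions are as follows.

- We determine the effect of warm-up on every neuron, at peak step sizes up to $d^{1-o(1)}$ times the threshold. Its overlap with the top principal component grows by the factor $\sqrt K$, and its remaining direction is preserved. The effect does not diminish with the width.
- We prove that one fixed schedule learns all even single-index targets aligned with a constant-size spike from almost linearly many samples. To our knowledge, earlier guarantees for gradient training that cover all such targets require a spike growing polynomially in $d$.
- We prove a super-polynomial lower bound for stable un-normalized training on the same problem, so the speed-up is a separation.

Sections 2 and 3 give the setup and the dynamics. Section 4 states the results, Section 5 covers related work, and Section 6 discusses limitations. The Appendix contains the proofs.

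## 2 Weight Normalization

**Notation.** We write $\mathbb E_x$ and $\mathbb E_k$ for averages over the $n$ training points and the $m$ neurons. The Euclidean norm is $|\cdot|$. For functions of $x$ or $k$, $\|\cdot\|$ is the root mean square norm and $\langle\cdot,\cdot\rangle$ is its inner product. Operator norms and adjoints refer to these norms. We set $\sigma'(0)=1/2$, $\operatorname{sgn}0=0$ and $L=\log m$.

The matrix $\Sigma=\mathbb E_x xx^\top$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and top unit eigenvector $\mathbf e$. Put $z=\mathbf e^\top x$. The projection $\Pi_0$ subtracts the mean of a function, and $\Pi$ projects onto the orthogonal complement of $1$ and $z$.

Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. The notation $O_*(\cdot)$ hides a fixed power of $d$. A superscript $+$ denotes the next iterate.

**Properties of WN.** The gradient in $v_k$ is orthogonal to $v_k$, so $|v_k|$ never decreases. With step size $\eta_s$, the direction of neuron $k$ moves with effective step size

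$$
h_k=\eta_s/(4|v_k|^2).
$$

**Problem Setup.** We run gradient descent on all $v_k$ and $g_k$ for the loss $\frac12\|\Pi_0(f-y)\|^2$. This is the square loss with a fitted intercept, and the predictor is $\hat f=f-\mathbb E_x(f-y)$.

Neurons are initialized in independent pairs of *twins* $k,k'$, as in the looks-linear scheme of Balduzzi et al. (2017):

$$
c_k=-c_{k'}=1,\qquad v_k(0)=-v_{k'}(0)\sim\mathrm{Unif}(\alpha S^{d-1}),\qquad g_k(0)=g_{k'}(0)=1.
$$

Given a rate $\epsilon$ and a factor $K$, the step size rises geometrically and is then roughly halved:

$$
\eta_s=\begin{cases}4\alpha^2\exp(\epsilon s),& s\le T_0:=\lceil\epsilon^{-1}\log 2K\rceil,\\ 4\alpha^2K,& s>T_0.\end{cases}
$$

During the first $T:=T_0+\lceil L\rceil$ steps we use labels $\tilde y$, obtained by adding fresh, independent, symmetric noise $\pm1/d$ to each label. The noise prevents an unstable mode from staying at zero.

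## 3 Evolution Dynamics

Suppose the training set is closed under $(x,y)\mapsto(-x,y)$. Write

$$
u_k:=c_kv_k/|v_k|=\mu_k\mathbf e+\sqrt{1-\mu_k^2}\,\omega_k,\qquad \omega_k\perp\mathbf e .
$$

We call $\mu_k$ the *latitude* and $\omega_k$ the *longitude*. Twins start with the same $u_k$. Let $\mathbf H$ be the un-normalized tangent kernel.

**Proposition 1.** *At every parameter value with positive gains,*

$$
\langle z,\mathbf Hz\rangle=\frac{\lambda_1^2}4,\qquad
\frac{\langle z,\mathbf Vz\rangle}{\alpha^2}=\frac{\lambda_1^2}4\,\mathbb E_k\frac{g_k^2(1-\mu_k^2)}{|v_k|^2},\qquad
\langle z,\mathbf Gz\rangle=\frac{\lambda_1^2}4\,\mathbb E_k\mu_k^2 .
$$

Thus un-normalized steps larger than $8/\lambda_1$ exceed the stability threshold everywhere in parameter space. The direction kernel can become flatter in two ways: the norms can grow, and the neurons can turn toward $\pm\mathbf e$. Gradient descent does both.

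With unit gains,

$$
\frac2{\sqrt m}f(x)=\mathbb E_k\big[u_k^\top x+c_k|u_k^\top x|\big].\tag{3.1}
$$

The scaled residual splits as $\frac2{\sqrt m}\Pi_0(f-\tilde y)=(\beta-\nu)z+R$, where

$$
\beta=\mathbb E_k\mu_k,\qquad \nu=\frac{2\langle\tilde y,z\rangle}{\lambda_1\sqrt m},\qquad R=\frac2{\sqrt m}\Pi(f-\tilde y).
$$

Since $y$ is even, $\nu$ is pure noise. With $P_k=I-u_ku_k^\top$ and $\varsigma_k(x)=\operatorname{sgn}(u_k^\top x)$, one step reads

$$
\begin{gathered}
c_kv_k^+=|v_k|\big(u_k+P_k(b_k\mathbf e+\xi_k)\big),\\
b_k=-\lambda_1h_k(\beta-\nu),\qquad \xi_k=-h_k\,\mathbb E_x[R\,(1+c_k\varsigma_k)\,x].
\end{gathered}\tag{3.2}
$$

When the effective step size reaches $2$, $\beta$ oscillates and each neuron is pushed alternately by $\pm b\,\mathbf e$. Over two steps, $\log|v_k|^2$ grows by about $2b^2$, and the mean latitude is multiplied by about $1+b^2$. This suggests that latitudes grow in proportion to $|v_k|$, which we now make precise.

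## 4 Main Theory

**Assumption 1 (Symmetric data with a gap).** The training set is closed under $(x,y)\mapsto(-x,y)$. For a fixed $\gamma\in(0,1)$ we have $\|y\|\le1/\gamma$, $|\lambda_1-1|\le\epsilon$ and $\lambda_2\le1-\gamma$. Every input satisfies $\gamma\sqrt d\le|x|\le\sqrt d/\gamma$ and $|z|\le\log d$.

**Assumption 2 (Width and schedule).** We have $m\ge(nd)^{C_0}$ for a large absolute constant $C_0$. Also $\alpha\le1/m$, $\epsilon L^j\to0$ for every fixed $j$, and $1\le K\le\epsilon^4d$.

The condition on $\lambda_1$ fixes the scale of the inputs. The condition on $\alpha$ selects the $\mathbf V$-dominated regime.

### Principal component amplification

**Theorem 4.1 (Amplification).** *Under Assumptions 1 and 2, the following hold with high probability, uniformly in $k$.*

1. *For $s\le T_0$, $h_k(s)=\min\{\exp(\epsilon s),2\}+o(1)$.*
2. *At time $T$, $|v_k|^2=(1+o(1))K\alpha^2$ and*
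$$
\mu_k(T)=\sqrt K\,\big(\mu_k(0)+o(d^{-1/2})\big),\qquad \omega_k(T)=\omega_k(0)+O_*(m^{-1/2}).
$$
3. *Training then enters a stable kernel regime with the new features. We have $\eta_T\|\mathbf\Lambda(T)\|\le1+o(1)$, and for the next $d$ steps the residual $r=\Pi_0(f-y)$ satisfies*
$$
r^+=\big(I-\eta_T\Pi_0\mathbf\Lambda(T)\big)r+O_*(m^{-1/8}).
$$

Initial latitudes have order $d^{-1/2}$. Up to the stated errors, warm-up therefore applies $I+(\sqrt K-1)\mathbf e\mathbf e^\top$ to every weight direction. This amounts to multiplying the variance of the top principal component by $K$. The labels do not enter this law.

### Fast learning with WN

Fix $\lambda,\kappa\in(0,1)$ and an even function $\phi\in L^2(N(0,1))$. For an unknown unit vector $\mathbf e_*$, let

$$
x\sim N(0,\Sigma_*),\qquad \Sigma_*=\lambda I+(1-\lambda)\mathbf e_*\mathbf e_*^\top,\qquad y=\phi(z_*),\qquad z_*=\mathbf e_*^\top x.
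$$

The training set consists of $\lceil d^{1+\kappa}\rceil$ independent samples and their mirror images. The test error is $\mathbb E|\hat f(x)-y|$ on a fresh sample.

**Theorem 4.2 (Learning every even link).** *Take $\epsilon=\exp(-\sqrt{\log d})$, $K=\epsilon^4d$, $(nd)^{C_0}\le m\le d^{\log d}$ and $\alpha\le1/m$. After $T+\lceil d^{\kappa/2}\rceil$ steps, where $T=d^{o(1)}$, the training loss and test error tend to zero in probability.*

The schedule does not depend on $\phi$, $\lambda$ or $\mathbf e_*$. The spike may exceed the bulk by an arbitrarily small constant.

### Slow learning without normalization

Let $\mathbf W(0)$ collect the initial weights $w_k(0)=v_k(0)/\alpha$.

**Theorem 4.3 (Separation).** *In the setting of Theorem 4.2, suppose $\phi$ is not a polynomial. For each $B\ge1$ there are $c,C>0$ such that, if $m\ge d^C$, then with high probability:*

1. *Every network (1.1) with $\|\mathbf W-\mathbf W(0)\|_F\le d^B$, with any intercept, has test error at least $c$.*
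2. *Un-normalized gradient descent from $\mathbf W(0)$, with any step sizes in $[0,8/\lambda_1]$, stays in this ball for $d^{B-1}$ steps.*

Part 1 does not depend on the parametrization. It also excludes WN runs whose weights stay polynomially close to initialization.

**Proof sketch of main results.** (I) We compare each neuron with a shadow that receives only the pushes along $\mathbf e$. A shear of coordinates cancels the alternating terms and exposes the growth factor $\sqrt K$. (II) Noise and norm growth hold the effective step size near $2$. (III) An energy estimate keeps the neurons near their shadows. (IV) Warm-up could also amplify the displacement caused by the labels, which would spoil the sample bound. Only one mode is at risk. For Gaussian data its damping beats its amplification, because $4/(\pi\lambda)>1$.

## 5 Related Work

**Normalization and large step sizes.** Arora et al. (2019) showed that norm growth tunes the step size for smooth scale-invariant losses. Li and Arora (2020) related exponential schedules to weight decay. The closest mechanism to ours is due to Lyu et al. (2022). They proved that normalization with weight decay produces a sharpness-reduction flow at the edge of stability (Cohen et al., 2021). Their result concerns a fixed smooth loss near a manifold of minimizers. Damian et al. (2023) analyzed the underlying self-stabilization.

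The principle that oscillation reduces sharpness comes from these works, and the use of small perturbations follows Arora et al. (2022). We treat ReLU networks from random initialization in growing dimension, identify the learned feature, and bound the sample complexity. The resulting drift resembles the rule of Oja (1982). Catapult dynamics were studied by Lewkowycz et al. (2020), and Zhu et al. (2024) linked them empirically to feature learning.

**Learning with structured inputs.** Ghorbani et al. (2020) showed that large covariance spikes help kernel methods. Ba et al. (2023) obtained linear sample complexity for networks when the spike is a sufficiently large power of $d$. For a constant spike and information exponent $j>2$, Mousavi-Hosseini et al. (2023) proved that spherical gradient flow on a ReLU neuron fails. Their covariance-normalized flow has sample bound $\tilde O(d^j)$ in that case.

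For isotropic inputs, Chen et al. (2026) attain rates governed by the generative exponent. Neither exponent enters Theorem 4.2, because the direction is learned from the inputs alone. Explicit principal component analysis would also find it. Our result shows that regression with WN does so by itself.

## 6 Discussion

The results support the hypothesis that the length-direction splitting is useful. In our setting its benefit comes from how the kernel changes under large steps.

The proofs use sign-symmetric data, mirrored initialization, small label noise, a large width and a simple top eigenvalue. The loss becomes large during warm-up. The lower bound does not cover other initialization scales or unstable un-normalized schedules. Extending the amplification law to several principal components and to deep networks remains open.

# Appendix

Appendix A derives the one-step dynamics. Appendices B and C state the lemmas and deduce the theorems. Appendices D and E prove the lemmas.

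Constants $C$ may depend on the fixed parameters. The powers hidden in $O_*$ do not depend on $C_0$, which is chosen last. An error is *negligible* if its norm is $O_*(m^{-5/8})$. Put $\theta=\epsilon^{3/10}$. Assumption 2 gives $\epsilon\ge d^{-1/4}$ and $T\le CL/\epsilon\le d$.

## A Weight Normalization Dynamics Proofs

**Proof of Proposition 1.** The function $z\operatorname{sgn}(w^\top x)\,x$ is odd, so its average vanishes. Hence $\nabla_{w_k}\langle z,f\rangle=c_k\lambda_1\mathbf e/(2\sqrt m)$. Apply the chain rule to (1.2) and sum the squared gradients over $k$. ∎

Identity (3.1) follows from $\sigma(t)=(t+|t|)/2$. Differentiating it and using the same cancellation gives (3.2).

**The gains.** While the gains lie in $[1/2,2]$, the residual has norm $O(\sqrt m)$, so each gain has gradient $O(1)$. Since $\eta_s\le Cd/m^2$, we have $g_k=1+O_*(m^{-2})$ throughout. This changes (3.1) and $\xi_k$ by $O_*(m^{-2})$, which we absorb in the errors below.

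**Coordinates.** Suppress the index $k$ and set

$$
\mu=\sin\psi=\tanh\zeta,\qquad \ell=\log(|v|^2/\alpha^2),\qquad p=\cos\psi\,\mathbf e-\sin\psi\,\omega .
$$

Let $\xi^\perp$ be the part of $\xi$ orthogonal to $\mathbf e$ and $\omega$, and let $t=b\cos\psi+p^\top\xi$. The step in (3.2) is $tp+\xi^\perp$. For small $\mu$, $b$ and $\xi$, up to errors $O(|\xi|^2)$,

$$
\psi^+=\psi+\arctan t,\qquad \ell^+=\ell+\log(1+t^2),\qquad \omega^+=\omega+\frac{\xi^\perp}{\cos\psi-t\sin\psi}.\tag{A.1}
$$

When $\xi=0$, Taylor expansion gives

$$
\begin{gathered}
\zeta^+=\zeta+b+\tfrac12b^2\mu+O(b^3),\qquad \ell^+=\ell+b^2(1-\mu^2)+O(b^4),\\
\mu^+=\mu+b\big(1+O(\mu^2+b^2)\big).
\end{gathered}\tag{A.2}
$$

The first two remainders are $b^3$ and $b^4$ times smooth functions, so they can be differentiated.

## B Proof of the Amplification Theorem

Call a sequence $(a_k)$ *regular* if $|a_k-a_j|\le\sqrt{d/L}\,|\mu_k(0)-\mu_j(0)|$ for all $k,j$. A configuration of directions is *admissible* if it has the initial longitudes and its latitudes are regular and bounded by $4\theta$. Twins coincide in an admissible configuration.

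Let $F_k(x)=\varsigma_k(x)\,p_k^\top x$. For $\omega$ uniform on the unit sphere of $\mathbf e^\perp$, define

$$
\chi_x(t)=\mathbb E_\omega|t+\omega^\top x|,\qquad \Psi_x(\mu)=\sqrt{1-\mu^2}\;\chi_x\Big(\frac{\mu z}{\sqrt{1-\mu^2}}\Big).
$$

The mean of $F$ over the longitude is $\Phi_\mu(x)=\sqrt{1-\mu^2}\,\Psi_x'(\mu)$. With $x^\perp=x-z\mathbf e$, the function $\chi_x''/2$ is the density proportional to $(1-t^2/|x^\perp|^2)_+^{(d-4)/2}$. Its derivatives of each fixed order are uniformly bounded. Hence $\Phi_\mu$ is odd and $CL^2$-Lipschitz in $\mu$ for $|\mu|\le1/2$.

**Lemma B.1 (Initialization).** *With high probability, $\max_k|\mu_k(0)|\le3\sqrt{L/d}$, $|\beta(0)|\le m^{-1/2}$ and $\|\mathbb E_k\omega_k(0)\omega_k(0)^\top\|\le2/d$. Moreover, for all admissible configurations:*

*(a) $|\mathbb E_ka_k\omega_k|\le CL/\sqrt m$ for every regular sequence bounded by $1$.*

*(b) For each training input, the fraction of neurons with $|u_k^\top x|\le m^{-1/4}$ is $O_*(m^{-1/4})$.*

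*(c) $\|\mathbb E_ka_k(F_k-\Phi_{\mu_k})\|\le CLd^{-1/2}\|a\|$ for every sequence $a$.*

We work on this event from now on.

**Lemma B.2 (Linearization).** *For an admissible configuration $u^\circ$, put $\bar u^\circ=\mathbb E_ku_k^\circ$ and $J\delta=\mathbb E_k[(1+c_k\varsigma_k^\circ)\delta_k^\top x]$. Then $\|J\|^2\le\lambda_1$, and the bound is $\lambda_2$ on fields $\delta$ orthogonal to $\mathbf e$.*

*Suppose vectors $u_k$ and a function $R$ satisfy $\max_k|u_k-u_k^\circ|+\|R\|=O_*(m^{-1/2})$. Up to negligible errors, the right side of (3.1) equals $\bar u^{\circ\top}x+J(u-u^\circ)$, and the field $\mathbb E_x[R(1+c_k\varsigma_k)x]$ equals $J^*R$.*

The *shadow* of a neuron starts at the same point. It follows (3.2) with $\xi=0$, using its own effective step size and the true network's $\beta-\nu$. We mark shadows by $\circ$. Taking neuron $1$ as a reference, write

$$
h=h_1,\qquad b=b_1,\qquad K_s=\exp\ell_1(s),\qquad \rho=|b|\theta^2+\theta^4 .
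$$

Let $\tau$ be the first time at which one of these conditions fails:

$$
\begin{gathered}
|\mu|\le4\theta\ \text{ and }\ |\ell-\ell_1|\le\tfrac1{10}\quad\text{for all neurons and shadows},\\
\tfrac12\le h\le3,\qquad \|\Pi f\|\le d^2 .
\end{gathered}\tag{B.1}
$$

Before $\tau$, we have $|b|\le C\theta$, and both $\|R\|$ and $\max_k|\xi_k|$ are $O_*(m^{-1/2})$. The next three lemmas concern times $s\le\min\{\tau,T\}$ and the steps leading to them.

**Lemma B.3 (Transport).** *All neurons and shadows satisfy $|\ell-\ell_1|\le C\theta^2$. Also $1\le K_s\le CK$, and*

$$
\sum_{j<s}b(j)^2=\log K_s+O(\theta^2L),\qquad \sum_{j<s}\rho(j)=O(\epsilon^{1/10}L).
$$

*Each neuron is within $O_*(m^{-1/2})$ of its shadow in the coordinates $(\zeta,\ell,\omega)$, and*

$$
(\zeta_k^\circ-\zeta_j^\circ,\ \ell_k^\circ-\ell_j^\circ)=\sqrt{K_s}\,\big(\zeta_k(0)-\zeta_j(0)\big)\big[(1,0)+O(\epsilon^{1/10}L)\big].\tag{B.2}
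$$

In particular, the shadows are admissible before $\tau$, and

$$
|\mu_k^\circ-\beta|+|\ell_k^\circ-\ell_1|\le C\sqrt{K_sL/d}=o(\theta).\tag{B.3}
$$

**Lemma B.4 (Edge of stability).** *With high probability, $h\le2+\theta$ and $|\beta|\le2\theta$. Moreover, $h=\min\{\exp(\epsilon s),2\}+O(\theta)$ for $s\le T_0$, and $h=1+O(\theta)$ afterwards. If $\tau\ge T$, then $|\beta(T)|\le C/\sqrt m$.*

To measure the distance to the shadows, set

$$
l_k=\ell_k-\ell_k^\circ,\qquad a_k=\zeta_k-\zeta_k^\circ+\beta l_k .
$$

Let $\varpi_k$ be the part of $\omega_k$ orthogonal to $\omega_k^\circ$, and put $N=\|a\|^2+\|l\|^2+\|\varpi\|^2$. At the current shadows, define

$$
\mathcal A(a,\varpi)=\Pi J(a_kp_k^\circ+\varpi_k)_k,\qquad \varpi_k\perp\mathbf e,\omega_k^\circ .
$$

**Lemma B.5 (Energy).** *On the event of Lemma B.4, $\|\mathcal A\|^2\le1-\gamma/2$ and*

$$
N^+\le(1+CL^5\rho)N+b^2\|a\|^2-(2h-o(1))\|R\|^2+h^2\|\mathcal A^*R\|^2+CL^3/m.\tag{B.4}
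$$

*Consequently $N\le d/m$.*

**Proof of Theorem 4.1.** At time $\min\{\tau,T\}$, Lemmas B.3 and B.4 give the first three conditions of (B.1). The even part of the shadows' output vanishes, because twins cancel. Lemmas B.1(a) and B.5 then give

$$
\|\Pi f\|\le C(L+\sqrt{mN})\le C\sqrt d .
$$

Hence $\tau>T$. Part 1 and the claims about norms and longitudes follow from Lemmas B.3 and B.4.

Differences in $\mu$ and in $\zeta$ agree up to a factor $1+O(\theta^2)$. Average (B.2) over $j$, using $\beta(0),\beta(T)=O(m^{-1/2})$. This gives the latitude formula.

For Part 3, freeze the shadows at time $T$. Put $\delta_k=P_k^\circ(u_k-u_k^\circ)$ and $\tilde r=2r/\sqrt m$. Initially $\|\tilde r\|\le C\sqrt{d/m}$. As long as $\|\tilde r\|\le d/\sqrt m$, every direction moves by $O_*(m^{-1/2})$ in total over $d$ steps. Lemma B.2 therefore gives, up to negligible errors,

$$
\delta_k^+=\delta_k-h_k^\circ P_k^\circ(J^*\tilde r)_k,\qquad
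\tilde r=\tilde r[\delta]:=\bar u^{\circ\top}x+\Pi_0\big(J\delta-2y/\sqrt m\big).\tag{B.5}
$$

The kernel $J\operatorname{diag}(h_k^\circ P_k^\circ)J^*$ is positive semidefinite with norm at most $1+o(1)$. Thus the residual can grow only negligibly, and the assumed bound persists. By Lemma B.1(b), the entries of this kernel differ from those of $\eta_T\mathbf\Lambda(T)$ by $O_*(m^{-1/4})$. ∎

## C Proofs of the Learning Theorems

We now work in the setting of Theorem 4.2. Let

$$
\mathcal G=\{x\mapsto\operatorname{sgn}(w^\top x)\,t^\top x:\ w\in\mathbb R^d,\ |t|\le1\}.
$$

**Lemma C.1 (Gaussian samples).** *With high probability, Assumption 1 holds and, for a suitable sign of $\mathbf e$,*

$$
\|\Sigma-\Sigma_*\|+|\mathbf e-\mathbf e_*|=O(d^{-\kappa/2}).
$$

*In probability, $|x|^2/d\to\lambda$ uniformly over the sample, and $\|Q(z)-Q(z_*)\|\to0$ for every polynomial $Q$. The expected Rademacher complexities of $\mathcal G$ and $z_*^2\mathcal G$ are $o(d^{-\kappa/3})$.*

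**Lemma C.2 (Label displacement is not amplified).** *With high probability, $mN(T)\le CTL^3=d^{o(1)}$.*

**Lemma C.3 (Approximation).** *For every even polynomial $Q$ there are weights $a_k^*$, equal on twins, with $\|a^*\|\le d^{o(1)}$, such that at time $T$*

$$
\big\|\Pi_0\big(\mathbb E_ka_k^*F_k^\circ-Q(z)\big)\big\|\to0\quad\text{in probability.}
$$

**Proof of Theorem 4.2.** Fix $\iota\in(0,1)$ and an even polynomial $Q$ within $\iota$ of $\phi$ in $L^2(N(0,1))$. Lemmas B.1, B.4 and C.2 give

$$
\sqrt m\big(|\bar u^\circ|+\|\delta(T)\|\big)\le d^{o(1)},\qquad \mathbb E_jP_j^\circ\succeq I/2 .
$$

Define the tangent field

$$
\delta_k^*=\frac2{\sqrt m}c_ka_k^*p_k^\circ-P_k^\circ(\mathbb E_jP_j^\circ)^{-1}\bar u^\circ .
$$

By twin symmetry, $J\delta^*=\frac2{\sqrt m}\mathbb E_ka_k^*F_k^\circ-\bar u^{\circ\top}x$. Hence $\sqrt m\|\delta^*\|\le d^{o(1)}$. By Lemmas C.1 and C.3 and the law of large numbers, $\frac{\sqrt m}2\|\tilde r[\delta^*]\|\le\iota+o(1)$.

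After rescaling $\delta_k$ by $(h_k^\circ)^{-1/2}$, (B.5) is unit-step gradient descent on a least-squares problem whose Hessian has spectrum in $[0,3/2]$. On this interval,

$$
\sqrt t\,|1-t|^S\le C/\sqrt S,\qquad |1-(1-t)^S|/\sqrt t\le C\sqrt S .
$$

So after $S=\lceil d^{\kappa/2}\rceil$ steps, up to negligible errors,

$$
\begin{aligned}
\|\tilde r\|&\le\|\tilde r[\delta^*]\|+C\|\delta(T)-\delta^*\|/\sqrt S,\\
\|\delta-\delta^*\|&\le C\|\delta(T)-\delta^*\|+C\sqrt S\,\|\tilde r[\delta^*]\|.
\end{aligned}
$$

Therefore $\|\hat f-y\|\le\iota+o(1)$ and $\sqrt m\|\delta\|\le Cd^{\kappa/4}$.

It remains to bound the test error. The odd part of $\hat f$ is linear. By parity, its empirical norm is at most $\iota+o(1)$. Lemma C.1 gives the same bound for its population norm. For the even part, apply to each pair of twins the identity

$$
|u^\top x|-|u'^\top x|=\int_0^1\operatorname{sgn}\big((u'+t(u-u'))^\top x\big)\,(u-u')^\top x\,dt .
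$$

It shows that the even part lies in the closed convex hull of $Cd^{\kappa/4}\mathcal G$, up to an intercept of size $O(d^{\kappa/4})$. The absolute loss is $1$-Lipschitz. Symmetrization, contraction and Lemma C.1 bound the expected uniform gap between test and training error on this class by $O(d^{\kappa/4-\kappa/3})$. The test error is thus at most $2\iota+o(1)$ with high probability, and $\iota$ was arbitrary. ∎

**Proof of Theorem 4.3.** Put $u_k=c_kw_k$, so that (3.1) still holds. For a vector $u$, write $t=\mathbf e_*^\top u$ and $\varrho=|u-t\mathbf e_*|$. Then

$$
\mathbb E\big[|u^\top x|\,\big|\,z_*\big]=\Gamma(u):=\varrho\,\chi(tz_*/\varrho),\qquad \chi(t)=\mathbb E|t+N(0,\lambda)| .
$$

Twins cancel at initialization, so $\mathbb E[f\mid z_*]$ is a linear function plus

$$
\frac1{2\sqrt m}\sum_kc_k\big(\Gamma(u_k)-\Gamma(u_k(0))\big).
$$

The displacements exceeding $d^{-1/2}$ have total length at most $d^{2B+1/2}$. These neurons contribute $O(d^{2B+1/2}/\sqrt m)=o(1)$ in $L^1$.

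For the other neurons, with high probability, $|t|\le C\sqrt{L/d}$ and $\varrho=1+o(1)$ along the segment from $u_k(0)$ to $u_k$. Replace $\chi$ by its Taylor polynomial of degree $j=\lceil2B\rceil+1$. The remainder in $\Gamma$ has gradient $O(|z_*|^{j+1}(L/d)^{j/2})$. Also $m^{-1/2}\sum_k|u_k-u_k(0)|\le d^B$. Thus $\mathbb E[f\mid z_*]$ is within $o(1)$ in $L^1$ of a polynomial of degree at most $j$. The distance from $\phi$ to this finite-dimensional space is positive, and Jensen's inequality proves Part 1.

For Part 2, let the powers in $O_*$ depend on $B$. The initial configuration is admissible, and $\|r(0)\|\le CL$. While $\|r\|\le d$, each neuron moves by $O_*(m^{-1/2})$ in total. Lemma B.2 gives

$$
r^+=\big(I-\tfrac{\eta_s}4\Pi_0JJ^*\big)r+O_*(m^{-1/8}).
$$

The linear map is non-expansive on centered functions, so $\|r\|\le CL$ persists. Each step then moves $\mathbf W$ by at most $CL\le d$ in Frobenius norm. ∎

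## D Proofs of the Lemmas from Appendix B

**Proof of Lemma B.1.** The first bound follows from spherical concentration, and the next two from second moments.

For (a), order the pairs by initial latitude. Their longitudes are independent centered unit vectors, independent of this order. By Kolmogorov's inequality, all partial sums have norm at most $L\sqrt m$ with high probability. A regular sequence has total variation at most $6$ in this order, so summation by parts proves (a).

For (b) and (c), divide the range of initial latitudes into $\lceil m^{1/4}\rceil$ equal bins. In each bin, admissible latitudes lie within $7m^{-1/4}$ of a single point of the grid $m^{-1/4}\mathbb Z$. Rounding them to that point changes $u_k^\top x$ by $O(\sqrt d\,m^{-1/4})$.

Condition on the initial latitudes. For each bin, grid latitude $\mu$ and pair of inputs, apply Hoeffding's inequality to the following two functions of the longitude:

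$$
\mathbf 1\{|u^\top x|\le d\,m^{-1/4}\},\qquad (F-\Phi_\mu)(x)\,(F-\Phi_\mu)(x').
$$

By a union bound, each bin's contribution to the neuron average is within $O_*(m^{-1/2})$ of its expectation. Summing over bins gives error $O_*(m^{-1/4})$. Since $\omega^\top x$ has bounded density, (b) follows. Rounding changes the signs only inside these slabs. So the kernel

$$
\mathbb E_k(F_k-\Phi_{\mu_k})(x)\,(F_k-\Phi_{\mu_k})(x')
$$

is entrywise within $O_*(m^{-1/4})$ of a mixture of longitude covariances at fixed latitudes.

To prove (c), it suffices to bound each such covariance by $CL^2/d$ in operator norm. Put $\hat x=x^\perp/|x^\perp|$. The centered feature depends on $\omega$ only through $\omega^\top\hat x$. Its expansion in spherical harmonics gives the covariance

$$
\sum_{j\ge1}f_j(x)f_j(x')\,\mathsf P_j(\hat x^\top\hat x'),\qquad \sum_jf_j(x)^2\le CL^2,
$$

where the $\mathsf P_j$ are Gegenbauer polynomials normalized by $\mathsf P_j(1)=1$. These are positive semidefinite kernels. Their three-term recurrence writes $t\,\mathsf P_{j-1}(t)$ as a convex combination of $\mathsf P_j$ and $\mathsf P_{j-2}$, with weight at least $1/2$ on $\mathsf P_j$. Entrywise multiplication by a positive semidefinite kernel with unit diagonal does not increase operator norms. Hence each kernel $\mathsf P_j(\hat x^\top\hat x')$, $j\ge1$, has norm at most $2\|\mathbb E_x\hat x\hat x^\top\|\le C/d$. Summing the quadratic forms over $j$ finishes the proof. ∎

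**Proof of Lemma B.2.** Split $\delta$ into its parts that are symmetric and antisymmetric under exchange of twins. They are orthogonal, and $J$ maps them to odd and even functions respectively. Jensen's inequality bounds each squared image norm by $\mathbb E_k\delta_k^\top\Sigma\delta_k$, evaluated on that part. This proves both norm bounds.

The rest is a count of sign changes, as in Du et al. (2019). We can have $\varsigma_k(x)\ne\varsigma_k^\circ(x)$ only if $|u_k^{\circ\top}x|\le m^{-1/4}$. By Lemma B.1(b), the output error is $O_*(m^{-3/4})$. By Cauchy–Schwarz, the squared norm of the field error is at most

$$
C\|R\|^2\,\mathbb E_x\mathbb E_k\,|x|^2\mathbf 1\{\varsigma_k\ne\varsigma_k^\circ\}=O_*(m^{-5/4}).\qquad∎
$$

**Proof of Lemma B.3.** A neuron or shadow with $D=\ell-\ell_1$ receives the push $b\exp(-D)$. By (A.2),

$$
D^+=D+b^2(\exp(-2D)-1)+O(b^2\theta^2)+O_*(m^{-1/2}).
$$

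Thus $|D^+|\le(1-b^2)|D|+Cb^2\theta^2+O_*(m^{-1/2})$, and induction gives $|D|\le C\theta^2$.

Since $h\ge1/2$ before $\tau$, we have $K_s\le CK$. Summing the increments of $\ell_1$ gives the formula for $\sum b^2$. Cauchy–Schwarz then gives

$$
\sum\rho\le C\theta^2\sqrt{TL}+T\theta^4=O(\epsilon^{1/10}L).
$$

Throughout the convex region $|\mu|\le4\theta$, $|\ell-\ell_1|\le C\theta^2$, the shadow map in the coordinates $(\zeta,\ell)$ has Jacobian

$$
\mathsf D=\begin{pmatrix}1+b^2/2&-b\\0&1-2b^2\end{pmatrix}+O(\rho).
$$

Also $\beta^+-\beta=b+O(\rho)$ by (A.2). The shear $U=\left(\begin{smallmatrix}1&\beta\\0&1\end{smallmatrix}\right)$ therefore removes the first-order entry:

$$
U^+\mathsf D\,U^{-1}=\operatorname{diag}(1+b^2/2,\ 1-2b^2)+O(\rho).\tag{D.1}
$$

By the mean value theorem, the sheared difference of two shadows evolves by matrices of the form (D.1). Divide this difference by

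$$
\prod_{j<s}(1+b(j)^2/2)=(1+O(\theta^2L))\sqrt{K_s}.
$$

The resulting diagonal matrices have norm $1$ and fix $(1,0)$. Their perturbations sum to $O(\epsilon^{1/10}L)$, which proves (B.2).

For a neuron and its shadow, the same recursion starts at zero and has forcing $O_*(m^{-1/2})$. Its total amplification is at most $CT\sqrt K$. Longitudes change by $O_*(m^{-1/2})$ per step, by (A.1). ∎

**Proof of Lemma B.4.** We first show that the $\xi_k$ have a negligible effect on $\beta$. By (A.1) and Lemma B.2, their contribution is, up to negligible error,

$$
\mathbb E_k\Big[G_k\,p_k^{\circ\top}\big(\mathbb E_x[Rx]+c_k\mathbb E_x[R\,\varsigma_k^\circ x]\big)\Big],
$$

where $G_k$ is a bounded Lipschitz function of $(\zeta_k^\circ,\ell_k^\circ)$. The second term cancels between twins. Since $\mathbb E_x[Rx]\perp\mathbf e$, the first equals $-\mathbb E_k[G_k\mu_k^\circ\omega_k^\circ]^\top\mathbb E_x[Rx]$. This is $O_*(m^{-1})$ by (B.2) and Lemma B.1(a). Therefore

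$$
\begin{aligned}
\beta^+&=\beta-h(1+O(\theta^2))(\beta-\nu)+O_*(m^{-5/8}),\\
\log h^+&=\log h+\log(\eta_{s+1}/\eta_s)-(1+O(\theta^2))h^2\beta^2+O_*(m^{-1/2}).
\end{aligned}\tag{D.2}
$$

The noise $\nu$ is a Rademacher sum with standard deviation $\bar\nu=2/(d\sqrt{\lambda_1mn})$. Always $|\nu|\le C/\sqrt m$. Moreover $\mathbb E\max_{s<T}\nu^2\le CL\bar\nu^2$, so $\max_s|\nu|\le L\bar\nu$ with high probability. For large $C_0$, negligible errors are at most $\theta^2\bar\nu$.

*Upper bound on $h$.* Call a step before $\min\{\tau,T\}$ unstable if $h\ge2+\theta/2$. At such a step, (D.2) and the triangle inequality in conditional $L^2$ give

$$
\mathbb E[(\beta^+)^2\mid\text{past}]\ge\beta^2+\bar\nu^2 .
$$

Put $\beta_0=L^2\bar\nu/\theta$. By optional stopping, from any starting time the expected number of consecutive unstable steps with $|\beta|\le\beta_0$ is at most $C\beta_0^2/\bar\nu^2=CL^4\epsilon^{-3/5}$.

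Let $M=\lfloor\theta/(8\epsilon)\rfloor\asymp\epsilon^{-7/10}$. Applying Markov's inequality on successive blocks, such a run lasts $M/2$ steps with probability at most $\exp(-c\,\epsilon^{-1/10}/L^4)=o(1/T)$. With high probability, no such run occurs.

Once $|\beta|>\beta_0$, each unstable step multiplies $|\beta|$ by at least $1+\theta/4$. Since $M\theta\gg L$, any $M$ consecutive unstable steps would force $|\beta|>1$, which is impossible. But $h$ starts at $1$ and increases by at most $4\epsilon$ per step. Exceeding $2+\theta$ would require $M$ consecutive unstable steps, so $h\le2+\theta$.

*Upper bound on $\beta$.* A maximal run with $|\beta|\ge\theta$ begins with $|\beta|\le(1+o(1))\theta$. During the run $h$ decreases, because $\theta^2\gg\epsilon$. It decreases by at least $7\theta^2$ whenever $h\ge2-\theta$. There are thus at most $2/(7\theta)+1$ such steps, and each multiplies $|\beta|$ by at most $1+2\theta$. The other steps do not increase $|\beta|$. Since $\exp(4/7)<2$, we get $|\beta|\le2\theta$.

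*Lower bound on $h$.* During a maximal run with $h\le2-\theta$,

$$
|\beta^+|\le(1-\theta/2)|\beta|+O_*(m^{-1/2}).
$$

Hence the sum of $h^2\beta^2$ over the run is $O(\theta)$. Up to time $T_0$, such a run starts either at time $0$ or with $h\ge2-2\theta$. By (D.2), $h\ge\min\{\exp(\epsilon s),2\}-C\theta$. Norm growth gives $h\le\exp(\epsilon s)$.

In particular $h(T_0)=2+O(\theta)$. After the drop, the same summation gives $h=1+O(\theta)$. Then $|\beta^+|\le C\theta|\beta|+C/\sqrt m$, and the remaining $\lceil L\rceil-1$ steps give the last claim. ∎

**Proof of Lemma B.5.** We have

$$
\mathcal A(a,0)=\Pi\big(-\mathbb E_k[a_k\mu_k^\circ\omega_k^\circ]^\top x+\mathbb E_kc_ka_kF_k^\circ\big).
$$

Write $\bar a=\mathbb E_kc_ka_k$. Lemma B.1, (B.3) and the Lipschitz bound on $\Phi$ yield, for every sequence $a$,

$$
\|\mathcal A(a,0)-\bar a\,\Pi\Phi_\beta\|\le CL^3\sqrt{K_s/d}\,\|a\|.\tag{D.3}
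$$

Thus $\|\mathcal A(a,0)\|\le CL^2\theta\|a\|$. Lemma B.2 gives $\|\mathcal A(0,\varpi)\|^2\le\lambda_2\|\varpi\|^2$, so $\|\mathcal A\|^2\le1-\gamma/2$.

Next,

$$
u_k-u_k^\circ=\cos\psi_k^\circ\,\big((a_k-\beta l_k)p_k^\circ+\varpi_k\big)+O_*(m^{-1}).
$$

Lemmas B.1(a) and B.2 imply

$$
\|R-\mathcal A(a,\varpi)\|\le CL^2\theta^2\sqrt N+CL/\sqrt m.\tag{D.4}
$$

Linearize (A.1) at the shadows. The coefficients of $p^\top\xi$ in $a^+$ and of $\xi^\perp$ in $\varpi^+$ are $1+O(\theta^2)$. The coefficient of $p^\top\xi$ in $l^+$ is $O(\theta)$. By (D.1), (D.3) and Lemma B.2, up to negligible errors,

$$
\begin{aligned}
(a,\varpi)^+&=\big((1+b^2/2)a,\varpi\big)-h\mathcal A^*R+O\big(\rho\sqrt N+\theta^2\|R\|\big),\\
l^+&=(1-2b^2)\,l+O\big(\rho\sqrt N+L^2\theta^2\|R\|\big).
\end{aligned}
$$

Square and add, and use (D.4) in the term $-2h\langle\mathcal A(a,\varpi),R\rangle$. The mixed errors satisfy

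$$
C\big(L^2\theta^2\sqrt N+L/\sqrt m\big)\|R\|\le\|R\|^2/L+CL^5\theta^4N+CL^3/m .
$$

Negligible errors contribute $O_*(m^{-9/8})$. This proves (B.4).

Since $1/2\le h\le2+\theta$, the two terms of (B.4) involving $R$ have a non-positive sum. Iterating from $N(0)=0$ with Lemma B.3 gives $N\le CKTL^3/m\le d/m$. ∎

## E Proofs of the Lemmas from Appendix C

**Proof of Lemma C.1.** Gaussian sample covariances of bounded norm have operator error $O(\sqrt{d/n})$ with high probability (Vershynin, 2018, Section 4.7). The Davis–Kahan theorem gives the eigenvector bound, and concentration of Gaussian norms gives the claim about $|x|$.

The law of the original data matrix is invariant under left rotations. Its top left singular vector is therefore uniform up to sign, which gives $\max|z|=O(\sqrt{\log n})$. The same bound holds for $z_*$. Assumption 1 follows, as does

$$
\|Q(z)-Q(z_*)\|\le C(\log d)^{\deg Q}\,|\mathbf e-\mathbf e_*|\to0 .
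$$

There are at most $(Cn)^d$ sign patterns $\operatorname{sgn}(w^\top x)$ on the sample. At the cost of a factor $2$, we may restrict $t$ to a net of size $5^d$. Massart's finite class lemma bounds both Rademacher complexities by $C\log n\,\sqrt{d\log n/n}$. ∎

**Proof of Lemma C.2.** In (B.4), split $\|a\|^2=\bar a^2+\|a-\bar ac\|^2$, where $c=(c_k)$. We control the two terms separately.

*The common mode is damped.* Let $q=\Pi_0z_*^2/\|\Pi_0z_*^2\|$. Uniformly over the sample, $\chi_x$ and its derivatives at $0$ converge to those of $\chi(t)=\mathbb E|t+N(0,\lambda)|$. Taylor expansion gives

$$
\Phi_\beta(x)=\beta\big(\chi_x''(0)z^2-\chi_x(0)\big)+O(L^4|\beta|^3).
$$

Since $\chi''(0)=\sqrt{2/(\pi\lambda)}$ and $\langle z^2,q\rangle\to\sqrt2$,

$$
\langle\Phi_\beta,q\rangle=\big(2/\sqrt{\pi\lambda}+o(1)\big)\beta .
$$

For $j\in\{0,2\}$, the population mean of $z_*^j\operatorname{sgn}(u^\top x)x$ is bounded. By rotational symmetry it lies in the span of $\mathbf e_*$ and $u$. For $u=u_k^\circ$ these two vectors are nearly orthogonal, so the mean has a component of size $O(|\mathbf e-\mathbf e_*|)$ orthogonal to $\mathbf e$ and $\omega_k^\circ$. Lemma C.1 and symmetrization then give, with high probability and at all times,

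$$
|\langle\mathcal A(0,\varpi),q\rangle|\le d^{-\kappa/3}\|\varpi\| .
$$

Together with (D.3) and (D.4), this shows that $\|\mathcal A^*q\|=o(1)$ and

$$
\langle R,q\rangle=\big(2/\sqrt{\pi\lambda}+o(1)\big)\beta\bar a+O\big(L^2\theta^2\sqrt N+L/\sqrt m\big).
$$

Split $R$ along $q$ and its orthogonal complement. The two terms of (B.4) involving $R$ then sum to at most

$$
-(2h-o(1))\langle R,q\rangle^2\le-\Big(\frac{8h}{\pi\lambda}-o(1)\Big)\beta^2\bar a^2+CL^5\theta^4N+CL^3/m .
$$

On the other hand, $b^2\le(2h+o(1))\beta^2+\theta^4$. Since $4/(\pi\lambda)>1$, the damping absorbs $b^2\bar a^2$, leaving

$$
N^+\le(1+CL^5\rho)N+b^2\|a-\bar ac\|^2+CL^3/m.\tag{E.1}
$$

*The other modes are weakly forced.* Put $X_k=(a_k,l_k)$ and $X_k'=X_k-c_k\mathbb E_jc_jX_j$. Up to negligible error, the linearization of (A.1) is

$$
X_k^+=M_kX_k+B_kY_k,
$$

where $Y$ is the scalar component of $\mathcal A^*R$ and $M_k$ has the form (D.1). The coefficients $M_k$ and $B_k$ are bounded Lipschitz functions of $(\zeta_k^\circ,\ell_k^\circ)$. By (B.3), they vary with $k$ by $O(\sqrt{K_sL/d})$. The adjoint of (D.3) gives

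$$
\|Y-\langle\Phi_\beta,R\rangle c\|\le CL^3\sqrt{K_s/d}\,\|R\| .
$$

Replace $M_k,B_k$ by $M_1,B_1$ and project off the sequence $c$. The leading forcing term vanishes, and (D.4) yields

$$
\|X'^+\|\le(1+b^2/2+C\rho)\|X'\|+CL^3\sqrt{K_s/d}\,\big(\sqrt N+L/\sqrt m\big).
$$

By Lemma B.3, forcing at time $s$ is amplified by at most $C\sqrt{K/K_s}$. With $N_*=\max_{s\le T}N$ and $K=\epsilon^4d$,

$$
\|X'\|\le CL^3T\sqrt{K/d}\,\big(\sqrt{N_*}+L/\sqrt m\big)\le CL^4\epsilon\,\big(\sqrt{N_*}+L/\sqrt m\big).
$$

Summing (E.1) now gives $N_*\le CL^9\epsilon^2(N_*+L^2/m)+CTL^3/m$. Since $L^9\epsilon^2\to0$, the lemma follows. ∎

**Proof of Lemma C.3.** For even $j\ge2$, $\Psi_x^{(j)}(0)$ is an even polynomial in $z$ with leading term $\chi_x^{(j)}(0)z^j$. Its coefficients converge uniformly over the sample. The leading coefficient tends to twice the $(j-2)$-th derivative at $0$ of the $N(0,\lambda)$ density, which is nonzero. The limiting polynomials and the constants therefore span the even polynomials. So for a fixed $D$ and fixed numbers $t_1,\dots,t_D$,

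$$
\Big\|\Pi_0\Big(\sum_{j=1}^Dt_j\Psi_x^{(j)}(0)-Q(z)\Big)\Big\|\to0 .
$$

By Theorem 4.1, the empirical moments of $\sqrt{d/K}\,\mu_k^\circ(T)$ converge to standard Gaussian moments. Their $D\times D$ moment matrix has a bounded inverse. We can thus choose $A_k$, a polynomial of degree less than $D$ in $\mu_k^\circ$, such that

$$
\mathbb E_kA_k(\mu_k^\circ)^j=j!\,t_{j+1}\quad(0\le j<D),\qquad \|A\|\le C(d/K)^{(D-1)/2}=d^{o(1)} .
$$

Set $a_k^*=A_k/\cos\psi_k^\circ$. Lemma B.1(c) and Taylor's theorem give, in empirical norm,

$$
\mathbb E_ka_k^*F_k^\circ=\mathbb E_kA_k\Psi_x'(\mu_k^\circ)+o(1)=\sum_{j=1}^Dt_j\Psi_x^{(j)}(0)+O\big(L^{D+1}\sqrt{K/d}\big)+o(1).
$$

The remainder tends to zero because $\sqrt{K/d}=\epsilon^2$. ∎
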